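# Stability and Excess Risk of Decentralized SGD without Smoothness: Matching Bounds for Symmetric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD (D-SGD) trains a model on $m$ agents that hold $n$ examples each. For nonsmooth convex losses, Zeng and Lei (2025) bound its stability and excess risk through the spectral gap of the mixing matrix $W$. We determine how far this dependence can be improved, for constant step sizes and every symmetric $W$ with a positive gap. For $\alpha$-Hölder gradients, the right parameter $\kappa_\alpha$ is the maximum of the quadratic form of $(I+W)^{-1}$ over a normalized $\ell_{1+1/\alpha}$ ball. We prove a stability bound in terms of $\kappa_\alpha$. After a burn-in, high-dimensional problems with i.i.d. data attain its nonsmoothness term. For Lipschitz losses and horizons beyond the burn-in, we determine the worst-case excess risk of the averaged iterate up to universal constants. Under mild size conditions, order $\kappa_0(mn)^2$ iterations are necessary and sufficient for the minimax rate. Matrices with identical spectra can differ in this count by a factor of order $m$.

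## 1. Introduction

In D-SGD, each agent combines a weighted average of its neighbors' models with a stochastic gradient step on its own data (Lian et al., 2017). A basic question is how the weights affect the test error. For convex, smooth and Lipschitz losses with small step sizes, the generalization bound of centralized SGD holds on any network (Le Bars et al., 2024).

The known guarantees for nonsmooth losses look very different. Let $N=mn$, and let $\sqrt\lambda$ be the second largest eigenvalue modulus of $W$. For $(\alpha,L)$-Hölder gradients, step size $\eta$ and $T$ iterations, the squared stability bound of Zeng and Lei (2025) contains the term
$$(1-\lambda)^{-\frac{2(1+\alpha)}{1-\alpha}}(\eta L)^{\frac2{1-\alpha}}T,\tag{1.1}$$
which does not decrease with the sample size. For Lipschitz losses, they obtain the minimax excess risk $N^{-1/2}$ after $N^2/(1-\lambda)^2$ iterations. On a ring this is $m^4N^2$. Their analysis leaves open how much of this cost is real.

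We answer this question separately for each symmetric matrix, for constant step sizes and unrestricted dimension. Our contributions are as follows.

- We show that $(1-\lambda)^{-2}$ in (1.1) can be replaced by a parameter $\kappa_\alpha\le4/(1-\lambda)$. It measures how strongly gradients can excite an oscillation of period two across the network. It is bounded whenever the self-weights are bounded away from zero, however slowly the network mixes.
- We prove that the resulting term is unimprovable for every symmetric $W$ with $\lambda<1$ and every $\alpha\in[0,1)$, once $T$ exceeds a burn-in. The hard instances are differentiable, have zero optimal risk, and give all agents the same data distribution.
- For Lipschitz losses and $T$ beyond the burn-in, we give matching upper and lower bounds on the excess risk of the averaged iterate. Under mild size conditions, the minimax rate takes $\Theta(\kappa_0N^2)$ iterations. This count is not determined by the spectrum of $W$.

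Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 treat Hölder and Lipschitz problems, and Section 6 concludes. All proofs are in the appendices.

## 2. Related Work

### 2.1. Algorithmic Stability

Stability was developed as a tool for generalization by Bousquet and Elisseeff (2002) and applied to SGD by Hardt et al. (2016). Lei and Ying (2020) introduced on-average model stability and handled Hölder gradients. Bassily et al. (2020) showed that a term $\eta\sqrt T$ is unavoidable in the uniform stability of nonsmooth SGD.

Lower bounds of the same order on the population risk are known for gradient descent (Amir et al., 2021; Livni, 2024) and for multi-pass SGD (Vansover-Hager et al., 2025). These single-machine results are the closest predecessors of our lower bound. We borrow three ideas from this line of work:

- Use exponentially many coordinates, one of which the training set does not penalize (Shalev-Shwartz et al., 2010).
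- Record the sample in strongly convex auxiliary coordinates (Livni, 2024).
- Wait until every example has been drawn before overfitting (Vansover-Hager et al., 2025).

### 2.2. Decentralized SGD

Richards and Rebeschini (2020) analyzed the variant that averages after the gradient step. Stability bounds for the variant studied here were given by Sun et al. (2021), Zhu et al. (2022), Le Bars et al. (2024) and Zeng and Lei (2025). Wang et al. (2026) extended nonsmooth guarantees to Markov sampling, again through the spectral gap. We know of no published lower bound showing that the network amplifies the nonsmooth overfitting term.

For convergence on smooth problems, Vogels et al. (2022) and Takezawa et al. (2026) refine the dependence on the topology. The relevance of $I+W$ goes back at least to Yuan et al. (2016), whose step size condition for smooth decentralized gradient descent involves its smallest eigenvalue. That eigenvalue corresponds to the endpoint $\alpha=1$ of our family of parameters.

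## 3. Problem Setup

Agent $k\in[m]$ holds $S_k=(z_{1,k},\dots,z_{n,k})$. The $N=mn$ examples in $S=(S_1,\dots,S_m)$ are i.i.d. The loss $\ell(\cdot;z)$ is nonnegative and convex on $\mathbb R^d$, and $\nabla\ell$ is a fixed measurable choice of subgradient. Write
$$R(\theta)=\mathbb E_z[\ell(\theta;z)],\qquad R_{S_k}(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;z_{i,k}).$$
We assume that $R$ is finite and has a minimizer $\theta^*$, and that $\mathbb E\|\nabla\ell(0;z)\|^2<\infty$.

Norms are Euclidean or Frobenius unless marked otherwise. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. A subscript lists any parameters on which the constant may depend.

### 3.1. Decentralized SGD

Starting from $\theta_k^{(0)}=0$, D-SGD draws independent uniform indices $I_k^t\in[n]$ and sets
$$\theta_k^{(t+1)}=\sum_{l=1}^mW_{kl}\theta_l^{(t)}-\eta\nabla\ell\big(\theta_k^{(t)};z_{I_k^t,k}\big).\tag{3.1}$$
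With $\bar\theta^{(t)}=\frac1m\sum_k\theta_k^{(t)}$, we consider the outputs
$$A_{\rm last}(S)=\bar\theta^{(T)},\qquad A_{\rm avg}(S)=\frac1T\sum_{t=0}^{T-1}\bar\theta^{(t)}.$$

**Assumption 3.1** (Mixing matrix). We have $m\ge2$, and $W\in[0,1]^{m\times m}$ is symmetric and doubly stochastic. Its eigenvalues $1=\lambda_1\ge\dots\ge\lambda_m$ satisfy $\lambda:=\max\{\lambda_2^2,\lambda_m^2\}<1$.

**Definition 3.2** (Network parameters). For $\alpha\in[0,1]$ let $p=1+1/\alpha\in[2,\infty]$. Write $|s|_p=(\frac1m\sum_k|s_k|^p)^{1/p}$ and $|s|_\infty=\max_k|s_k|$. Define
$$\kappa_\alpha=\max_{|s|_p\le1}\frac2m\,s^\top(I+W)^{-1}s,\qquad \tau=m\max_k\big[(I-W^2)^\dagger\big]_{kk},$$
where $\dagger$ denotes the pseudoinverse.

The number $\kappa_0$ maximizes a positive definite form over sign vectors, as in Max-Cut. For general $\alpha$, this is an $L_p$ Grothendieck problem (Kindler et al., 2010). The number $\tau$ is a hitting time of the two-step random walk and will serve as a burn-in. Lemma A.1 shows that
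$$1\le\kappa_0\le\kappa_\alpha\le\frac2{1+\lambda_m}\le\frac4{1-\lambda}\le4\tau\le\frac{4m}{1-\lambda}.\tag{3.2}$$
Our lower bounds also need time for all examples to be drawn and communicated. For this we set
$$T_*=4m+4\lceil n\log(8N)\rceil.$$

### 3.2. Stability and Generalization

**Definition 3.3** (On-average model stability; Lei and Ying, 2020). Let $S^{(ij)}$ be $S$ with $z_{i,j}$ replaced by an independent copy $\tilde z_{i,j}$. Using the same indices $I_k^t$ on both datasets, define
$$\epsilon^2(A)=\frac1N\sum_{i=1}^n\sum_{j=1}^m\mathbb E\|A(S)-A(S^{(ij)})\|^2.$$

**Definition 3.4** (Hölder continuity). A function $f$ has $(\alpha,L)$-Hölder gradients if $\|\nabla f(\theta)-\nabla f(\theta')\|\le L\|\theta-\theta'\|^\alpha$ for all $\theta\ne\theta'$.

In particular, a convex $G$-Lipschitz function has $(0,2G)$-Hölder gradients.

## 4. Convex Problems with Hölder Gradients

### 4.1. Stability Analysis

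Like the bound of Zeng and Lei (2025), our first result depends on the gradients seen during training. Let
$$\Gamma^2=\frac1{NT}\sum_{i,j}\sum_{t<T}\mathbb E\|\nabla\ell(\theta_j^{(t)};z_{i,j})\|^2.$$
The proof is in Section B.1.

**Theorem 4.1** (Stability bound). *Let Assumption 3.1 hold, and let the losses have $(\alpha,L)$-Hölder gradients with $\alpha\in[0,1)$. For all $\eta>0$, $T\ge1$ and $A\in\{A_{\rm last},A_{\rm avg}\}$,*
$$\epsilon^2(A)\lesssim_\alpha\kappa_\alpha^{\frac{1+\alpha}{1-\alpha}}(\eta L)^{\frac2{1-\alpha}}T+\frac{\eta^2\Gamma^2T(T+n\tau)}{N^2}.\tag{4.1}$$

*Remark 4.2* (Comparison). Zeng and Lei control the whole neighboring-consensus error, which charges every slowly decaying mode of $W$. We instead keep the energy that averaging dissipates (Lemma A.3). Eigenvalues near $+1$ then cost nothing in the first term of (4.1). By (3.2), the network factor in this term is at most a constant times the square root of the one in (1.1).

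### 4.2. Lower Bound

The first term of (4.1) is attained for each individual matrix. The proof occupies Sections B.2–B.5.

**Theorem 4.3** (Stability lower bound). *Let Assumption 3.1 hold. Let $\alpha\in[0,1)$, $\eta,L>0$, $n\ge1$ and $T\ge\max\{\tau,T_*\}$. If $\alpha>0$, assume also that $T\ge T_0$, a constant depending only on $W$ and $\alpha$. Then there are a finite dimension $d$, a data distribution, and a nonnegative, convex, differentiable loss with $(\alpha,L)$-Hölder gradients such that*
$$\epsilon^2(A)\gtrsim_\alpha\kappa_\alpha^{\frac{1+\alpha}{1-\alpha}}(\eta L)^{\frac2{1-\alpha}}T,\qquad A\in\{A_{\rm last},A_{\rm avg}\}.$$
*Moreover, $R(\theta^*)=0$, and the gradients are bounded by a constant independent of $n$ and $T$.*

*Remark 4.4* (Tightness). Fix $W,\alpha,\eta,L$, and let $n\to\infty$ with $T_*\le T=o(n^2)$. On these instances the second term of (4.1) is $o(T)$. The two theorems therefore match up to a factor depending only on $\alpha$.

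*Remark 4.5* (Novelty). The construction uses two coordinates. In the first, the local models oscillate with period two, in the spatial pattern that attains $\kappa_\alpha$. In the second, the network average drifts. A convex loss can sustain this drift because the growing oscillation keeps its gradient map monotone along the trajectory.

This mechanism needs a different function at each agent, although the agents have i.i.d. data and the same initialization. We resolve this by making D-SGD first identify the network and the owner of each example, up to an automorphism of $W$. Symmetry breaking of this kind is classical in distributed computing (Angluin, 1980). Here it is carried out by the gradients of a convex loss.

## 5. Convex and Lipschitz Problems

### 5.1. Stability Analysis

For Lipschitz losses, the proof of Theorem 4.1 gives a better second term. The proofs for this section are in Appendix C.

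**Corollary 5.1** (Stability bound for Lipschitz problems). *Let Assumption 3.1 hold, and let the losses be $G$-Lipschitz. For all $\eta,T$ and both outputs,*
$$\epsilon^2(A)\lesssim G^2\eta^2\Big(\kappa_0T+\frac{T(T+\tau)}{N^2}\Big).$$

Since $\kappa_0+\tau/N^2\le5/(1-\lambda)$, this improves the constant-step bound $G^2\eta^2\big(T/(1-\lambda)^2+T^2/N^2\big)$ of Zeng and Lei (2025, Corollary 5.2) for symmetric $W$.

### 5.2. Convergence Analysis

We evaluate each local model on its own data, which avoids a consensus error.

**Lemma 5.2** (Optimization error). *Under the assumptions of Corollary 5.1,*
$$\frac1{mT}\sum_{t<T}\sum_{k=1}^m\mathbb E[R_{S_k}(\theta_k^{(t)})]-R(\theta^*)\le\frac{\|\theta^*\|^2}{2\eta T}+\frac\pi2\kappa_0\eta G^2.$$

### 5.3. Excess Risk Analysis

Fix $W,n$ and $G,D>0$. Let $\mathcal E(\eta,T)$ be the supremum of $\mathbb E[R(A_{\rm avg}(S))]-R(\theta^*)$ over all dimensions, distributions and nonnegative convex $G$-Lipschitz losses with $\|\theta^*\|\le D$.

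**Theorem 5.3** (Worst-case excess risk). *Let Assumption 3.1 hold. For every $\eta>0$ and $T\ge\max\{\tau,T_*\}$,*
$$\mathcal E(\eta,T)\asymp\min\Big\{GD,\frac{D^2}{\eta T}\Big\}+G^2\eta\sqrt{\kappa_0T}+\frac{G^2\eta T}N.\tag{5.1}$$
*The upper bound needs only $T\ge\tau$. Consequently, for $T\ge\max\{\tau,T_*\}$,*
$$\inf_{\eta>0}\mathcal E(\eta,T)\asymp GD\Big(\Big(\frac{\kappa_0}T\Big)^{1/4}+\frac1{\sqrt N}\Big).\tag{5.2}$$

Thus $T\asymp\kappa_0N^2+\tau$ iterations always suffice for the minimax rate. The next result also rules out stopping before the burn-in.

**Corollary 5.4** (Iteration complexity). *For every sufficiently large constant $K$ there is a constant $K'$ with the following property. Suppose that Assumption 3.1 holds, $n\ge K'$, $m\ge K'\log N$ and $\tau\le N^2/K'$. Then*
$$\min\Big\{T:\ \inf_{\eta>0}\mathcal E(\eta,T)\le\frac{KGD}{\sqrt N}\Big\}\asymp_K\kappa_0N^2.$$

*Remark 5.5* (Illustration). Let $J_q$ be the $q\times q$ matrix with all entries $1/q$. For $1\le q<m/2$, define
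$$W_q=\Big(1-\frac1m\Big)\begin{pmatrix}0&J_q&0\\J_q&0&0\\0&0&J_{m-2q}\end{pmatrix}+\frac1mJ_m.$$
All these matrices have the same spectrum, but $\kappa_0(W_q)\asymp q$. Table 1 compares them with two rings. Each example has $\tau\lesssim m^2$, so Corollary 5.4 applies once $n$ and $m/\log N$ exceed a constant.

**Table 1.** Iterations needed for excess risk $O(GD/\sqrt N)$, up to constants.

| Mixing matrix | $1/(1-\lambda)$ | $\kappa_0$ | Zeng and Lei (2025): sufficient | Corollary 5.4: necessary and sufficient |
|---|---|---|---|---|
| Ring with self-loops, weights $1/3$ | $m^2$ | $1$ | $m^4N^2$ | $N^2$ |
| Odd ring without self-loops, weights $1/2$ | $m^2$ | $m^2$ | $m^4N^2$ | $m^2N^2$ |
| $W_q$ | $m$ | $q$ | $m^2N^2$ | $qN^2$ |

Replacing $W$ by $(I+W)/2$ gives $\kappa_0\le2$ by (3.2). The factor $\kappa_0$ can therefore be removed without extra communication.

## 6. Conclusions

For symmetric mixing and constant step sizes, the cost of nonsmoothness in the stability of D-SGD is governed by $\kappa_\alpha$ once the burn-in has passed. For Lipschitz losses, $\kappa_0$ also determines the worst-case excess risk in this regime.

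Several questions remain. For $\alpha>0$ we characterize the nonsmoothness term of the stability, but not the excess risk. Our hard instances depend on $W,n,\eta,T$ and have at least exponential dimension, and it would be useful to know whether dimension $O(N)$ suffices. Varying step sizes and nonsymmetric matrices are not covered.

## A. Proofs on the Mixing Matrix

Write $M=(I+W)^{-1}$. For $X\in\mathbb R^{m\times d}$ with rows $x_k$ and mean row $\bar x$, let $\mathcal D(X)=\langle X,(I-W^2)X\rangle$. Let $|X|_p$ be the normalized $p$-norm of the vector of row norms.

**Lemma A.1.** *The inequalities (3.2) hold. Moreover, for all $k,l$:*

- *(a) $M_{kk}\le3\tau/m$ and $\operatorname{tr}M\le m\kappa_0/2$;*
- *(b) $\|x_k-\bar x\|^2\le\frac\tau m\mathcal D(X)$;*
- *(c) $\sum_{r=0}^{T-1}(W^r)_{kl}\le(T+2\tau)/m$.*

*Proof.* Taking $s=\mathbf 1$ gives $\kappa_0\ge1$. The next two inequalities of (3.2) follow from $|s|_2\le|s|_p\le|s|_\infty$. The fourth follows from $1/(1+x)\le2/(1-x^2)$ on $(-1,1)$. The largest eigenvalue of $(I-W^2)^\dagger$ is $1/(1-\lambda)$. It lies between the largest diagonal entry and the trace, which gives the last two.

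(a) The same scalar inequality gives $M\preceq\frac12J_m+2(I-W^2)^\dagger$, and $\tau\ge1$. For the trace bound, average $s^\top Ms$ over uniform sign vectors.

(b) The vector $e_k-\mathbf 1/m$ lies in the range of $I-W^2$. Apply Cauchy–Schwarz, with the forms $(I-W^2)^\dagger$ and $I-W^2$, to each column of $X$.

(c) Put $q_i^k=\|W^i(e_k-\mathbf 1/m)\|$, so that $\sum_{i\ge0}(q_i^k)^2\le\tau/m$. For $r\in\{2i,2i+1\}$ we have $(W^r)_{kl}-1/m\le q_i^kq_i^l$. Sum over $r$ and use Cauchy–Schwarz. ∎

The next lemma is the $\pi/2$ rounding argument of Nesterov (1998).

**Lemma A.2.** *Every $U\in\mathbb R^{m\times d}$ satisfies $\langle U,MU\rangle\le\frac\pi4m\kappa_\alpha|U|_p^2$.*

*Proof.* Write the rows as $r_k\hat u_k$ with $r_k\ge0$ and unit vectors $\hat u_k$. For a standard Gaussian vector $g$, let $s_k=r_k\operatorname{sign}\langle\hat u_k,g\rangle$. Then $|s|_p=|U|_p$ and
$$\mathbb E[s_ks_l]=\frac2\pi r_kr_l\arcsin\langle\hat u_k,\hat u_l\rangle.$$
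The power series of $\arcsin x-x$ has nonnegative coefficients. The Schur product theorem therefore gives $\mathbb E[ss^\top]\succeq\frac2\pi UU^\top$. Take the inner product with $M\succeq0$. ∎

**Lemma A.3** (Energy inequality). *For all $X,U\in\mathbb R^{m\times d}$,*
$$\|WX-U\|^2+\tfrac12\mathcal D(X)\le\|X\|^2-2\langle X,U\rangle+4\langle U,MU\rangle.$$

*Proof.* Expanding the square gives
$$\|WX-U\|^2=\|X\|^2-\mathcal D(X)-2\langle X,U\rangle+2\langle(I-W)X,U\rangle+\|U\|^2.$$
Young's inequality in an eigenbasis of $W$ gives
$$2\langle(I-W)X,U\rangle\le\tfrac12\mathcal D(X)+2\langle U,(I-W)MU\rangle.$$
Finally, $(I-W)M=2M-I$. ∎

## B. Proofs for Problems with Hölder Gradients

Throughout this appendix, $\omega_\alpha=\kappa_\alpha^{(1+\alpha)/(1-\alpha)}$.

### B.1. Proofs on Stability Analysis

We use co-coercivity (Lei and Ying, 2020; Zeng and Lei, 2025, Lemma B.2). If $f$ is convex with $(\alpha,L)$-Hölder gradients and $\alpha>0$, then
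$$\langle\theta-\theta',\nabla f(\theta)-\nabla f(\theta')\rangle\ge\tfrac2pL^{-1/\alpha}\|\nabla f(\theta)-\nabla f(\theta')\|^p.\tag{B.1}$$

*Proof of Theorem 4.1.* Fix $i,j$. Let $\Delta^t\in\mathbb R^{m\times d}$ be the difference between the iterates on $S$ and on $S^{(ij)}$. Then $\Delta^0=0$ and $\Delta^{t+1}=W\Delta^t-U^t$, where $U^t$ is $\eta$ times the difference of the gradients.

Let $h^t$ be row $j$ of $U^t$ if $I_j^t=i$, and zero otherwise. Let $V^t$ be $U^t$ with $h^t$ subtracted from row $j$. Every nonzero row of $V^t$ compares two gradients of the same function. Since $\langle U^t,MU^t\rangle\le2\langle V^t,MV^t\rangle+2M_{jj}\|h^t\|^2$, Lemmas A.2 and A.3 give
$$\|\Delta^{t+1}\|^2+\tfrac12\mathcal D(\Delta^t)\le\|\Delta^t\|^2+\Big[2\pi m\kappa_\alpha|V^t|_p^2-2\langle\Delta^t,V^t\rangle\Big]+2\|\Delta_j^t\|\|h^t\|+8M_{jj}\|h^t\|^2.\tag{B.2}$$
For $\alpha>0$, (B.1) bounds the bracket by
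$$m\max_{r\ge0}\Big(2\pi\kappa_\alpha r^2-\frac4p(\eta L)^{-1/\alpha}r^p\Big)\le m\Omega,\qquad\Omega:=2(\pi\kappa_\alpha)^{\frac{1+\alpha}{1-\alpha}}(\eta L)^{\frac2{1-\alpha}},$$
because the maximizer satisfies $r^{p-2}=\pi\kappa_\alpha(\eta L)^{1/\alpha}$. For $\alpha=0$, the same bound follows from $|V^t|_\infty\le\eta L$ and $\langle\Delta^t,V^t\rangle\ge0$.

Let $\gamma_t^2=\mathbb E\|\nabla\ell(\theta_j^{(t)};z_{i,j})\|^2$ and $\Sigma_{ij}=\sum_{t<T}\gamma_t^2$. The index $I_j^t$ is independent of the data and the current iterates, and $z_{i,j},\tilde z_{i,j}$ are exchangeable. Hence
$$\mathbb E\|h^t\|^2\le\frac{4\eta^2\gamma_t^2}n,\qquad\mathbb E\big[\|\Delta_j^t\|\|h^t\|\big]\le\frac{2\eta\gamma_t}n\big(\mathbb E\|\Delta_j^t\|^2\big)^{1/2}.$$
Define
$$Q_{ij}=\frac1m\max_{t\le T}\mathbb E\Big[\|\Delta^t\|^2+\frac12\sum_{s<t}\mathcal D(\Delta^s)\Big].$$
By Lemma A.1(b), $\|\Delta_j^t\|^2\le\frac2m\|\Delta^t\|^2+\frac{2\tau}m\mathcal D(\Delta^t)$. Therefore
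$$\sum_{t<T}\mathbb E\|\Delta_j^t\|^2\le(2T+4\tau)Q_{ij}.\tag{B.3}$$
Summing (B.2) and applying Cauchy–Schwarz yields
$$Q_{ij}\le\Omega T+\frac{32M_{jj}\eta^2\Sigma_{ij}}N+\frac{4\eta}N\sqrt{\Sigma_{ij}(2T+4\tau)Q_{ij}}.$$
For $a,b\ge0$, the inequality $x^2\le ax+b$ implies $x^2\le a^2+2b$. Thus
$$Q_{ij}\le2\Omega T+\frac{64M_{jj}\eta^2\Sigma_{ij}}N+\frac{32\eta^2\Sigma_{ij}(T+2\tau)}{N^2}.\tag{B.4}$$
For both outputs, Jensen's inequality gives $\mathbb E\|A(S)-A(S^{(ij)})\|^2\le Q_{ij}$. Use $M_{jj}\le3n\tau/N$ and average over $i,j$. ∎

### B.2. Building Blocks for Convex Losses

The first lemma caps gradients and combines functions on orthogonal subspaces, with constants independent of the dimension. Its use of convex envelopes follows Azagra et al. (2018).

**Lemma B.1** (Capping and gluing).

*(a) Let $f\ge0$ be convex with $(\alpha,L)$-Hölder gradients, where $\alpha\in(0,1]$. For $G>0$ there is a convex $G$-Lipschitz function $f^G$ with $(\alpha,8L)$-Hölder gradients such that $0\le f^G\le f$, and $\nabla f^G=\nabla f$ wherever $\|\nabla f\|\le G$.*

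*(b) Let $\alpha\in[0,1)$. Let $(\psi_{\mathbf a})$ be finitely many nonnegative, convex, differentiable functions on $\mathbb R^2$, with $(\alpha,L)$-Hölder gradients and $\psi_{\mathbf a}(0)=0$. There is a convex differentiable function $\Psi$ of $\xi=(\xi_{\mathbf a})$, with $(\alpha,16L)$-Hölder gradients, such that $\Psi(\xi)\ge\psi_{\mathbf a}(\xi_{\mathbf a})$ for all $\mathbf a$ and $\xi$. If $\xi$ vanishes outside block $\mathbf a$, the two sides have the same value and gradient.*

*Proof.* For $\alpha>0$, consider the property
$$F(\theta+h)+F(\theta-h)-2F(\theta)\le C\|h\|^{1+\alpha}\quad\text{for all }\theta,h.\tag{B.5}$$
It holds with $C=2L$ for functions with $(\alpha,L)$-Hölder gradients. It holds with $C=2$ for $\|\cdot\|^{1+\alpha}$, by the parallelogram law and concavity.

Among nonnegative functions, (B.5) is preserved by pointwise infima. It is also preserved by the convex envelope, as one sees by shifting all points of a convex combination by $\pm h$.

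Suppose a convex $F$ satisfies (B.5), and let $g\in\partial F(\theta)$. Then
$$0\le F(\theta+h)-F(\theta)-\langle g,h\rangle\le C\|h\|^{1+\alpha},$$
so $F$ is differentiable. If $\|h'\|=\|h\|$, convexity and this display give
$$\langle\nabla F(\theta+h)-g,h'\rangle\le F(\theta+h+h')-F(\theta+h)-\langle g,h'\rangle\le C(2\|h\|)^{1+\alpha}.$$
Thus $F$ has $(\alpha,4C)$-Hölder gradients.

(a) Take $f^G(\theta)=\inf_v\{f(\theta-v)+G\|v\|\}$. It is convex and $G$-Lipschitz, and it satisfies (B.5) with $C=2L$. A tangent plane of $f$ with slope at most $G$ also lies below $f^G$, which gives equality of the gradients.

(b) For $\alpha>0$, let $\Psi$ be the convex envelope of
$$F(\xi)=\min_{\mathbf a}\big\{\psi_{\mathbf a}(\xi_{\mathbf a})+L\|\xi_{-\mathbf a}\|^{1+\alpha}\big\},$$
where $\xi_{-\mathbf a}$ collects the other blocks. It satisfies (B.5) with $C=4L$. Since $\psi_{\mathbf a}(\xi_{\mathbf a})\le L\|\xi_{\mathbf a}\|^{1+\alpha}$, each $\psi_{\mathbf a}(\xi_{\mathbf a})$ is a convex minorant of $F$, and hence of $\Psi$. It equals $F$ when the other blocks vanish.

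For $\alpha=0$, take $\Psi=(\sum_{\mathbf a}\psi_{\mathbf a}(\xi_{\mathbf a})^2)^{1/2}$. This function is convex and $L$-Lipschitz. It is differentiable also at its zeros, because all $\nabla\psi_{\mathbf a}$ vanish there.

In both cases, a differentiable minorant that touches $\Psi$ has the same gradient at the point of contact. ∎

Fix a convex $C^2$ function $\zeta$ with $\zeta=0$ on $(-\infty,0]$ and $\zeta'=1$ on $[1,\infty)$. The next lemma lets strongly convex coordinates trigger small prescribed gradients in new coordinates.

**Lemma B.2** (Gate). *There is a universal $c_0>0$ with the following property. Let $f\ge0$ be $C^2$ with $\mu I\preceq\nabla^2f\preceq KI$, where $0<\mu\le1$. Let $P$ be a finite set with pairwise distances at least $2\rho$, where $0<\rho\le1$. Let $g$ map $P$ to the unit ball of another Euclidean space. Let $\Lambda\ge1$ and*
$$0<\delta\le c_0\mu\rho^2/(\Lambda^2|P|).$$
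*Then there is a $C^2$ function $F(x,y)\ge0$ with $\operatorname{diag}(\frac\mu2I,0)\preceq\nabla^2F\preceq(K+1)I$ such that, for $\|y\|\le\Lambda$:*

- *$\nabla F(q,y)=(\nabla f(q),\delta g(q))$ for $q\in P$;*
- *$F(x,y)=f(x)$ and $\nabla F(x,y)=(\nabla f(x),0)$ if $\operatorname{dist}(x,P)\ge\rho$.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Set
$$F=f+\delta\sum_{q\in P}\zeta(E_q),\qquad E_q(x,y)=\langle g(q),y\rangle-\Lambda+(2\Lambda+1)\chi\big(\|x-q\|^2/\rho^2\big).$$
Let $\|y\|\le\Lambda$. At $x=q$ we have $E_q\ge1$ and $\nabla_xE_q=0$. If $\|x-q\|\ge\rho$, then $E_q\le0$. This proves the two listed properties.

The Hessian of $\zeta(E_q)$ is $\zeta''\nabla E_q\nabla E_q^\top+\zeta'\nabla^2E_q$. The first term is positive semidefinite, and the second acts only on $x$. Both have operator norm $O(\Lambda^2/\rho^2)$ everywhere. The Hessian bounds follow for small $c_0$. ∎

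### B.3. Turning an Oscillation into a Drift

We take $\eta=1$ until the final rescaling. Call $u\in\mathbb R^m$ a *$T$-profile of strength* $\omega\ge1$ if $w=(I+W)u$ satisfies $\frac2m\langle u,w\rangle=\omega$ and the following hold for every $k$:

- (P1) Either $u_k=w_k=0$, or $u_kw_k>0$, $|w_k|\le2|u_k|^\alpha$ and $|u_k|\le3T|w_k|$.
- (P2) $u_k^2\le3\omega T$.
- (P3) $\sum_{r<T}\sum_l(W^r)_{kl}u_lw_l\le3\omega T/2$.

**Lemma B.3.** *The vector $\mathbf 1/2$ is a $T$-profile of strength $1$ for every $T$. There is also a vector, depending only on $W$ and $\alpha$, that is a $T$-profile of strength $\omega_\alpha$ for every $T\ge\tau$.*

*Proof.* The first claim is immediate, since then $w=\mathbf 1$.

For the second, write $\kappa=\kappa_\alpha$ and let $s$ attain the maximum in Definition 3.2. Put $\nu=\kappa^{\alpha/(1-\alpha)}$, $w=\nu s$ and $u=Mw$. Then $\omega=\kappa\nu^2=\omega_\alpha$. By Cauchy–Schwarz and Lemma A.1(a),
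$$u_k^2\le M_{kk}\,w^\top Mw\le\tfrac32\tau\omega.$$
This proves (P2). Together with $\kappa\le4\tau$, it also gives $|u_k|\le3\tau\nu$. Hence $|u_k|\le3\tau|w_k|$ whenever $|s_k|\ge1$.

If $\alpha=0$, convexity lets us take $s\in\{\pm1\}^m$. Flipping $s_k$ cannot increase $s^\top Ms$, so $s_k(Ms)_k\ge M_{kk}>0$. This gives (P1).

If $\alpha>0$, the Lagrange condition reads $(Ms)_k=\frac\kappa2\operatorname{sign}(s_k)|s_k|^{1/\alpha}$. Thus $u_k$ and $w_k$ have the same sign, and $|w_k|=(2|u_k|)^\alpha$. When $|s_k|\le1$, it also gives $|u_k|\le\frac\kappa2|w_k|\le2\tau|w_k|$. So (P1) holds again.

Finally, (P3) follows from Lemma A.1(c), because $u_lw_l\ge0$. ∎

**Lemma B.4** (Planar trajectory). *Let $T\ge16$, and let $u$ be a $T$-profile of strength $\omega$. Suppose that*
$$0<\delta\le T^{-1/(1-\alpha)},\qquad\alpha^{\lfloor T/16\rfloor}\log(1/\delta)\le1.\tag{B.6}$$
*There are nonnegative, convex, differentiable functions $\psi_1,\dots,\psi_m$ on $\mathbb R^2$, vanishing at $0$ and with $(\alpha,28)$-Hölder gradients, for which the following holds. Let agent $k$ use $\psi_k$ in (3.1), starting at time $1$ from $(y_k^1,v_k^1)=(-\delta u_k,0)$. For $1\le j\le T$, the iterates have norm at most $2\sqrt{\omega T}$, the gradients have norm at most $5|w|_\infty$, and $v_k^j\ge0$. Moreover,*
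$$\frac1m\sum_kv_k^j\gtrsim_\alpha\sqrt{\omega T}\qquad\text{for }T/2\le j\le T.$$

*Proof.* We first prescribe the trajectory and then build functions that generate it.

**Part 1: The amplitude.** Let $a_0=0$, $a_1=\delta$ and $a_{j+1}=a_j+a_j^\alpha/T$ for $j\ge1$. By (B.6), the increments $d_j=a_{j+1}-a_j$ are positive and nondecreasing, and $a_j\le j/T$ for $j\le T$.

Put $h_j=Ta_j^{1-\alpha}$. Then $h_1\ge\delta$, and for $j\ge1$,
$$h_{j+1}=h_j(1+1/h_j)^{1-\alpha}\ge\max\Big\{h_j^\alpha,\ h_j+(1-\alpha)\frac{h_j}{1+h_j}\Big\}.$$
The first bound and (B.6) give $h_j\ge1/e$ for $j>\lfloor T/16\rfloor$. From then on, the second bound gives an increase of at least $(1-\alpha)/4$ per step. Hence
$$a_j\ge\big((1-\alpha)/32\big)^{1/(1-\alpha)}\qquad\text{for }j\ge T/4.\tag{B.7}$$

**Part 2: The trajectory.** Let $c_k=u_kw_k/\sqrt{3\omega T}$. By (P1) and (P2), $0\le c_k\le|w_k|$. Define
$$y^j=(-1)^ja_ju,\qquad v^j=\sum_{r=0}^{j-1}a_{j-1-r}W^rc.$$
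This sequence obeys (3.1) for $j\ge1$ provided that
$$\nabla\psi_k(y_k^j,v_k^j)=\big((-1)^j(a_jw_k+d_ju_k),\ -a_jc_k\big).\tag{B.8}$$
By (P3), every entry of $\sum_{r<T}W^rc$ is at most $\sqrt{3\omega T}/2$. Together with (P2), this gives the norm bound on the iterates. By (P1) and $d_j\le1/T$, the vector in (B.8) has norm at most $5|w_k|$.

Since $W$ preserves averages,
$$\frac1m\sum_kv_k^j=\sqrt{\frac\omega{12T}}\sum_{i<j}a_i.$$
The claimed drift now follows from (B.7).

**Part 3: The functions.** If $u_k=0$, take $\psi_k=0$. Otherwise let $\beta_k^j=a_ju_kw_k-c_kv_k^j$, so that $\beta_k^0=0$. For $j<T$,
$$v_k^{j+1}-v_k^j=\sum_{r=0}^{j-1}d_{j-1-r}(W^rc)_k\le d_j\sqrt{3\omega T}/2.$$
It follows that
$$\beta_k^{j+1}-\beta_k^j\ge d_ju_kw_k/2>0.$$
Let $H_k$ vanish on $(-\infty,0]$. Let $H_k'$ interpolate linearly between the values $H_k'(\beta_k^j)=a_j$ for $0\le j\le T$, and be constant afterwards. Then $H_k$ is convex, $0\le H_k'\le1$, and $H_k'$ is $2/(u_kw_k)$-Lipschitz.

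Let $\Phi(0)=0$ and $\Phi'(a)=\min\{\delta^{\alpha-1}a,a^\alpha\}/T$ for $a>0$. Thus $\Phi'(a_j)=d_j$ for $j\ge1$. Define
$$\psi_k(y,v)=H_k(w_ky-c_kv)+H_k(-w_ky-c_kv)+u_k^2\,\Phi\big(|y|/|u_k|\big).$$
This function is nonnegative, convex and differentiable, and it vanishes at $0$. At $(y_k^j,v_k^j)$, one argument of $H_k$ equals $\beta_k^j$ and the other is nonpositive. Differentiating gives (B.8).

It remains to check regularity. Under a displacement $h$, the gradient of each $H_k$ term changes by at most
$$4|w_k|\min\{1,\|h\|/|u_k|\}\le4|w_k||u_k|^{-\alpha}\|h\|^\alpha\le8\|h\|^\alpha.$$
The function $\Phi'$ is concave, nondecreasing and at most $a^\alpha/T$. So the gradient of the last term changes by at most $2|u_k|^{1-\alpha}\|h\|^\alpha/T$. By (P1), this is at most $12\|h\|^\alpha$. ∎

### B.4. Identifying the Agents

Let the data be uniform on $\mathcal Z=[8N^2]$, and let $T\ge T_*$. Put
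$$t_0=\lceil n\log(8N)\rceil\ge3,\qquad t_1=t_0+m\le T/4.$$
Write $z_k^t$ for the example used by agent $k$ at step $t$. Call a run *regular* if the $N$ training examples are distinct and all of them are used before time $t_0$.

An automorphism is a permutation $\sigma$ of $[m]$ with $W_{\sigma(k)\sigma(l)}=W_{kl}$. Automorphisms act freely on tuples $\mathbf a=(\mathbf a_1,\dots,\mathbf a_m)$ of disjoint $n$-subsets of $\mathcal Z$. Let $\mathcal A$ contain one tuple from each orbit. Every regular run has a unique $\mathbf a\in\mathcal A$ and a unique automorphism $\sigma$ such that, as sets,
$$S_k=\mathbf a_{\sigma(k)}\quad\text{for all }k.\tag{B.9}$$
We now build a loss under which the state of agent $k$ at time $t_1$ determines $(\mathbf a,\sigma(k))$. Below, $c_W\in(0,1]$ denotes constants that depend only on $W$.

**A generic damping.** Consider the following polynomials in $b$: $\det(W-bI)$, and, for each $0\le r\le t_1$, the entries of $(W-bI)^r$ and their pairwise differences. Discard those that vanish identically.

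Apart from the determinant, each has the form $\sum_j\binom rj\varphi(W^j)(-b)^{r-j}$, where $\varphi$ is one of finitely many linear functionals. By Cayley–Hamilton, the first nonzero $\varphi(W^j)$ has $j<m$. All leading coefficients therefore have modulus at least $c_W$.

The polynomials have degree at most $T$ and $O_W(T^2)$ roots in total. Let $b_0=\min\{1/2,1+\lambda_m\}$. Choose $b\in[b_0/2,b_0]$ at distance at least $c_W/T^2$ from all these roots. Then $B=W-bI$ has the following properties:

- (B1) $B$ is invertible and has operator norm at most $1$.
- (B2) $B^r$ has no zero entry for $m\le r\le t_1$. Indeed, the graph is connected, so none of these entry polynomials was discarded.
- (B3) For each $r\le t_1$, distinct values among $0$ and the entries of $B^r$ differ by at least $\gamma:=c_W(c_W/T^2)^T$.

**A clock and two records.** Fix $r_0\in(0,1]$ and let $f_0(x_0)=\frac b2(x_0-r_0)^2$. Under $f_0$, every agent has $x_0^t=r_0(1-(1-b)^t)$. Put $\rho_0=r_0b(1-b)^{t_1}/2$. Each $x_0^t$ with $t\le t_1$ is at distance at least $2\rho_0$ from all other clock values and from $r_0$.

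We apply Lemma B.2 twice, for each $z\in\mathcal Z$. Both times we use $\Lambda=1$, and we take the largest allowed $\delta$ not exceeding $(mT)^{-1/(1-\alpha)}$.

1. Apply it to $f_0$ with $\mu=b$, $P_0=\{x_0^t:t\le t_1\}$, $\rho=\rho_0$ and $g(x_0^t)=e_{(t,z)}$. The new variable $x_1$ has one coordinate for each pair $(t,z)$. Add $\frac b2\|x_1\|^2$. Call the result $f_1$ and its parameter $\delta_1$.
2. Let $P_1$ be the set of states $(x_0,x_1)$ that occur under $f_1$ up to time $t_1$ in regular runs. Apply the lemma to $f_1$ with $\mu=b/2$, the set $P_1$, $\rho_1=\min\{\rho_0,\delta_1\gamma/2\}$ and $g(q)=e_{(q,z)}$. The new variable $x_2$ has one coordinate for each pair $(q,z)\in P_1\times\mathcal Z$. Add $\frac b2\|x_2\|^2$. Call the result $f_2$ and its parameter $\delta_2$.

We check that these applications are valid. In a regular run, each record $x_i$ is multiplied by $B$ at every step. Each agent also subtracts $\delta_i$ times a unit vector at the steps $t\le t_1$. By (B1), the record has norm at most $\delta_i\sqrt m(t_1+1)\le1$, as $\Lambda=1$ requires. A gate does not change the gradient of earlier variables, since their state is either in its set $P_i$ or separated from it by the clock.

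Let $q_l^s$ be the state $(x_0,x_1)$ of agent $l$ at time $s$. For $s<t\le t_1$, agent $k$ at time $t$ has
$$x_1[s,z_l^s]=-\delta_1(B^{t-1-s})_{kl},\qquad x_2[q_l^s,z_l^s]=-\delta_2(B^{t-1-s})_{kl}.\tag{B.10}$$
All its other record coordinates are zero. By (B3) and the clock, $P_1$ is $2\rho_1$-separated. Likewise, the set $P_2$ of states $(x_0,x_1,x_2)$ at time exactly $t_1$ in regular runs is $2\rho_2$-separated, where $\rho_2=\min\{\rho_1,\delta_2\gamma/2\}$. The function $f_2$ is $b/4$-strongly convex and $5$-smooth.

**Lemma B.5** (Identification). *In a regular run, the state of agent $k$ at time $t_1$ determines the pair $(\mathbf a,\sigma(k))$ in (B.9).*

*Proof.* Suppose that agent $k$ in one regular run and agent $k'$ in another have the same state at time $t_1$. Mark the second run with primes.

For $s<t_0$, (B2) and (B.10) show that the support of $x_2$ reveals the set $\{(q_l^s,z_l^s):l\in[m]\}$. So there is a permutation $\nu_s$ with
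$$(q_l^s,z_l^s)=(q'^{\,s}_{\nu_s(l)},z'^{\,s}_{\nu_s(l)})\qquad\text{for all }l.$$
For $s\ge1$, the only nonzero coordinate of $q_l^s$ with time stamp $s-1$ is $(s-1,z_l^{s-1})$. Hence $\nu_s=\nu_{s-1}$, and all these permutations equal a single $\nu$. By regularity, $S_l=S'_{\nu(l)}$ as sets.

Comparing the coordinate $(0,z_j^0)$ at time $2$ gives $B_{lj}=B_{\nu(l)\nu(j)}$. Thus $\nu$ is an automorphism. Comparing the same coordinate at time $t_1$ gives
$$(B^{t_1-1})_{kj}=(B^{t_1-1})_{k',\nu(j)}=(B^{t_1-1})_{\nu^{-1}(k'),j}\qquad\text{for all }j.$$
An invertible matrix has distinct rows, so $k'=\nu(k)$. Uniqueness in (B.9) gives $\mathbf a'=\mathbf a$ and $\sigma=\sigma'\circ\nu$. Therefore $\sigma'(k')=\sigma(k)$. ∎

### B.5. Proof of the Lower Bound

**Proposition B.6** (Hard instance). *Let $\eta=1$, $T\ge T_*$ and $r_0\in(0,1]$. Let $u$ be a $T$-profile of strength $\omega$. If $\alpha>0$, take $r_0=1$ and let $T$ exceed a constant depending only on $W,\alpha,\omega$. For a universal constant $K_1$, there is a loss such that, with uniform data on $\mathcal Z$:*

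- *(a) it is nonnegative, convex and differentiable, with $(\alpha,K_1)$-Hölder gradients;*
- *(b) it is $K_1$-Lipschitz if $\alpha=0$, and $(6+5|w|_\infty)$-Lipschitz if $\alpha>0$;*
- *(c) it vanishes for all $z$ at a point $\theta^*$ of norm $r_0$;*
- *(d) $\epsilon^2(A)\gtrsim_\alpha\omega T$ for both outputs;*
- *(e) if $\alpha=0$, then $\mathbb E[R(A_{\rm avg}(S))]\gtrsim\sqrt{\omega T}$.*

*Proof.* Let $\theta=(x_0,x_1,x_2,\xi)$, where $\xi$ has one block $\xi_{\mathbf a}=(y_{\mathbf a},v_{\mathbf a})\in\mathbb R^2$ for each $\mathbf a\in\mathcal A$.

**Part 1: The initial push.** Put $\Lambda=2\sqrt{\omega T}$. For $q\in P_2$, let $g(q)$ be $u_{\sigma(k)}/\Lambda$ times the coordinate vector of $y_{\mathbf a}$. This is well defined by Lemma B.5, and $\|g(q)\|\le1$ by (P2).

Apply Lemma B.2 to $f_2$ with $\mu=b/4$ and these $P_2,\rho_2,g,\Lambda$. Choose $\delta_3$ by the same rule as before. The result $f_3$ is convex and $6$-smooth. Set $\delta=\delta_3/\Lambda$.

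The first condition of (B.6) holds by construction. The second is automatic if $\alpha=0$. For $\alpha>0$, use $n\le T$ and $|P_i|\le m(t_1+1)|\mathcal Z|^{mt_1}$. These bounds show that each of
$$\log(1/\rho_0),\qquad\log(1/\gamma),\qquad\log|P_i|,\qquad\log\Lambda$$
is $O_{W,\omega}(T^2)$. Following the three applications of Lemma B.2 gives $\log(1/\delta)=O_{W,\alpha,\omega}(T^2)$. So (B.6) holds once $T$ exceeds a constant.

**Part 2: The loss.** Take $\psi_1,\dots,\psi_m$ from Lemma B.4, and let $\psi_0(y,v)=\sqrt{1+v^2}-1$. Given $z$, assign to block $\mathbf a$ the function $\psi_k$ if $z\in\mathbf a_k$, and $\psi_0$ if $z\notin\bigcup_k\mathbf a_k$.

Glue these functions into $\Psi(\xi;z)$ by Lemma B.1(b). If $\alpha>0$, also cap $\Psi$ at $5|w|_\infty$ by Lemma B.1(a). Let $\tilde f_3$ be $f_3$ capped at $6$, using Lemma B.1(a) with exponent $1$. Define
$$\ell(\theta;z)=\tilde f_3(\theta;z)+\Psi(\xi;z).$$
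The function $\tilde f_3$ is Lipschitz and smooth with universal constants. Its gradients are therefore $\alpha$-Hölder with a universal constant. This proves (a) and (b). Both summands vanish at $\theta^*=(r_0,0,0,0)$, which proves (c).

**Part 3: Regular runs.** We follow a regular run by induction on time. As long as $\|\xi\|\le\Lambda$, the gate formulas apply and give $\|\nabla f_3\|\le6$. So the cap on $f_3$ has no effect, and the clock and records evolve as in Section B.4.

Since $\nabla\Psi(0;z)=0$, we have $\xi=0$ through time $t_1$. At time $t_1+1$, agent $k$ has $\xi_{\mathbf a}=(-\delta u_{\sigma(k)},0)$, and all its other blocks are zero. From then on, the clock keeps all gates inactive.

Agent $k$ only draws examples from $\mathbf a_{\sigma(k)}$. It therefore follows $\psi_{\sigma(k)}$ in block $\mathbf a$ and leaves the other blocks at zero. Because $\sigma$ is an automorphism, its block $\mathbf a$ at time $t_1+j$ equals the point $(y^j_{\sigma(k)},v^j_{\sigma(k)})$ of Lemma B.4. That lemma keeps $\|\xi\|\le\Lambda$ and keeps the gradients within the cap on $\Psi$. This closes the induction.

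Since $t_1\le T/4$, the $v_{\mathbf a}$ coordinate of $\bar\theta^{(t)}$ is $\gtrsim_\alpha\sqrt{\omega T}$ for $3T/4\le t\le T$. It is nonnegative at all earlier times. Hence both outputs satisfy
$$v_{\mathbf a}\gtrsim_\alpha\sqrt{\omega T},\qquad\xi_{\mathbf a'}=0\quad\text{for }\mathbf a'\ne\mathbf a.\tag{B.11}$$

**Part 4: Stability and risk.** Fix $i,j$. The $N$ training examples and $\tilde z_{i,j}$ fail to be distinct with probability at most $\binom{N+1}2/(8N^2)\le1/8$. Some training index is unused before time $t_0$ with probability at most $Ne^{-t_0/n}\le1/8$.

So with probability at least $3/4$, the runs on $S$ and $S^{(ij)}$ are both regular and have different sets of examples. They then activate different blocks, and (B.11) proves (d).

Finally, let $\alpha=0$ and consider a regular run. A fresh example lies outside $\bigcup_k\mathbf a_k$ with probability at least $7/8$. Its loss is then at least $\sqrt{1+v_{\mathbf a}^2}-1$. By (B.11) and $\omega T\ge1$, this is $\gtrsim\sqrt{\omega T}$, which proves (e). ∎

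*Proof of Theorem 4.3.* Apply Proposition B.6 to the profile of strength $\omega_\alpha$ from Lemma B.3, and call the resulting loss $\ell_1$. Set
$$\ell(\theta;z)=\frac{\varrho^2}\eta\,\ell_1(\theta/\varrho;z),\qquad\varrho=(\eta L/K_1)^{1/(1-\alpha)}.\tag{B.12}$$
This loss has $(\alpha,L)$-Hölder gradients. Its iterates with step size $\eta$ are $\varrho$ times those of $\ell_1$ with step size $1$. All claims follow from parts (a)–(d). ∎

## C. Proofs for Convex and Lipschitz Problems

### C.1. Proofs on Stability and Convergence Analysis

*Proof of Corollary 5.1.* Use (B.4) with $\alpha=0$, $L=2G$ and $\Sigma_{ij}\le G^2T$. By Lemma A.1(a), the average of $M_{jj}$ over $j$ is at most $\kappa_0/2$. Therefore
$$\epsilon^2(A)\le\frac1N\sum_{i,j}Q_{ij}\lesssim G^2\eta^2\Big(\kappa_0T+\frac{T(T+\tau)}{N^2}\Big).\tag{C.1}$$
∎

*Proof of Lemma 5.2.* Apply Lemma A.3 to the matrices with rows $x_k=\theta_k^{(t)}-\theta^*$ and $u_k=\eta\nabla\ell(\theta_k^{(t)};z_{I_k^t,k})$. Convexity gives
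$$\mathbb E\langle X,U\rangle\ge\eta\sum_k\big(\mathbb E[R_{S_k}(\theta_k^{(t)})]-R(\theta^*)\big).$$
Lemma A.2 gives $4\langle U,MU\rangle\le\pi m\kappa_0\eta^2G^2$. Sum over $t<T$ and divide by $2\eta mT$. ∎

### C.2. Proofs on Excess Risk Analysis

*Proof of Theorem 5.3.*

**Upper bound.** The iterates on $S^{(ij)}$ are independent of $z_{i,j}$ and have the same law as those on $S$. With $\Delta^t$ as in Section B.1 for the pair $(i,j)$, this gives
$$\mathbb E\big[R(\theta_j^{(t)})-\ell(\theta_j^{(t)};z_{i,j})\big]\le G\,\mathbb E\|\Delta_j^t\|.$$
For $T\ge\tau$, (B.3) bounds the time average of the right side by $G\sqrt{6Q_{ij}}$. Average over $i,j$, and combine (C.1), Lemma 5.2 and the convexity of $R$:
$$\mathbb E[R(A_{\rm avg}(S))]-R(\theta^*)\lesssim\frac{D^2}{\eta T}+\kappa_0\eta G^2+G^2\eta\Big(\sqrt{\kappa_0T}+\frac TN\Big).$$
The second term is absorbed because $\kappa_0\le4\tau\le4T$. This proves the upper bound when $\eta GT\ge D$. Otherwise $\|A_{\rm avg}(S)\|\le\eta GT\le D$, so the excess risk is at most $2GD$.

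**Lower bound.** Since $\mathcal E$ is a supremum, it suffices to give one instance for each term.

*First term.* Take $\ell(\theta)=g\sqrt{D^2+(\theta-D)^2}$ on $\mathbb R$, with $g=\min\{G,D/(2\eta T)\}$. All iterates have modulus at most $D/2$. The excess risk is therefore at least $(\sqrt5/2-1)gD$.

*Second term.* Use Proposition B.6 with $\alpha=0$ and $\omega=\kappa_0$. Rescale as in (B.12), with $\varrho=\eta G/K_1$ and $r_0=\min\{1,D/\varrho\}$. The loss is $G$-Lipschitz, $\|\theta^*\|\le D$ and $R(\theta^*)=0$. By part (e), the excess risk is
$$\gtrsim(\varrho^2/\eta)\sqrt{\kappa_0T}\asymp G^2\eta\sqrt{\kappa_0T}.$$

*Third term.* This term does not involve the network, and bounds of this order are known for unconstrained single-machine methods (Zhang et al., 2023). We give a direct example. Let $z$ be uniform on $[2N]$ and let $\theta\in\mathbb R^{2N}$, with coordinates $\theta[z]$ and coordinate mean $\theta_{\rm av}$. Put $\Lambda=\eta GT$ and $\beta=\eta G(T-1)/(8N)$, and define
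$$\ell(\theta;z)=\frac G2\Big[\Lambda\,\zeta\Big(2+\frac{\theta[z]-\theta_{\rm av}}\Lambda\Big)+\beta\,\zeta\Big(\frac{\theta[z]}\beta\Big)\Big].$$
This loss is nonnegative, convex and $G$-Lipschitz. By Jensen's inequality,
$$R(\theta)-R(0)\ge\frac{G\beta}2\,\mathbb E_z\big[\zeta(\theta[z]/\beta)\big]\ge0,$$
so we may take $\theta^*=0$.

All iterates have norm at most $\Lambda$, so the first $\zeta$ always has slope $1$. Each coordinate that does not occur in $S$ thus grows by $\eta G/(4N)$ per step at every agent, and it equals $\beta$ in $A_{\rm avg}(S)$. At least half of the coordinates are of this kind. The excess risk is therefore at least $G\beta\zeta(1)/4\gtrsim G^2\eta T/N$.

This proves (5.1). Minimizing over $\eta$ and using $\kappa_0\le4T$ gives (5.2). ∎

*Proof of Corollary 5.4.* Take $K'\ge1$. With $T=\lceil\kappa_0N^2\rceil\ge\tau$ and $\eta=D\sqrt N/(GT)$, the upper bound in (5.1) is $O(GD/\sqrt N)$.

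Conversely, suppose that $\mathcal E(\eta,T)\le KGD/\sqrt N$. We raise the lower bound on $T$ in three steps.

1. Consider the data-independent loss $G\max\{0,\max_{i\le T}(\theta[i]+D/\sqrt T)\}$ on $\mathbb R^T$, as in Nemirovski and Yudin (1983). It vanishes at a point of norm $D$. Choose subgradients supported on at most one coordinate. All agents then agree, and some coordinate is untouched in the first $T-1$ steps. Hence $\mathcal E(\eta,T)\ge GD/\sqrt T$, so $T\ge N/K^2$. Since $T_*\lesssim N/K'$, we get $T\ge T_*$ for large $K'$.
2. Repeat the lower bounds for the first two terms of (5.1), now with the profile $\mathbf 1/2$. This needs only $T\ge T_*$ and gives
$$\mathcal E(\eta,T)\gtrsim\min\{GD,D^2/(\eta T)\}+G^2\eta\sqrt T\gtrsim GD\,T^{-1/4}.$$
Thus $T\gtrsim N^2/K^4$, and so $T\ge\tau$ for large $K'$.
3. Now (5.2) applies and gives $T\gtrsim\kappa_0N^2/K^4$. ∎

### C.3. Calculations for Table 1

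For a circulant matrix, $\tau=\sum_{i\ge2}(1-\lambda_i^2)^{-1}$. The two rings have eigenvalues $(1+2\cos(2\pi j/m))/3$ and $\cos(2\pi j/m)$, respectively. In both cases $1-\lambda\asymp m^{-2}$ and $\tau\asymp m^2$.

For the first ring, $\lambda_m\ge-1/3$, so $\kappa_0\le3$. For the odd ring, $\lambda_m=-\cos(\pi/m)$ has the eigenvector $s_k=\cos(\pi(m-1)k/m)$, with $|s|_\infty=1$ and $|s|_2^2=1/2$. Hence
$$\frac1{1+\lambda_m}\le\kappa_0\le\frac2{1+\lambda_m},$$
and $\kappa_0\asymp m^2$.

For every $q$, the matrix $W_q$ has the simple eigenvalues $1$ and $\pm(1-1/m)$, and all its other eigenvalues are zero. So $1-\lambda\asymp1/m$, and $\tau\le m^2$ by (3.2). The negative eigenvalue has the unit eigenvector $e=(\mathbf 1_q,-\mathbf 1_q,0)/\sqrt{2q}$, which gives
$$m\,ee^\top\preceq M\preceq m\,ee^\top+I.$$
Since $\max_{|s|_\infty\le1}\langle e,s\rangle^2=2q$, we conclude that $4q\le\kappa_0(W_q)\le4q+2$.
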